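# Depth Cannot Replace Order in Stacks of Submodular Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a deep stack of graph-cut layers do the work of one higher-order submodular layer? We answer this question for stacks of unlimited depth and width. We first determine exactly which maps graph-cut stacks approximate. They are the maps that increase no convex submodular energy measured *across a batch* of inputs, and they include ReLUs, max pooling and sorting. We then show, for any finite family of potentials, that stacks approximate the layer of a submodular function if and only if that function is a partial minimum of a sum of such potentials. In that case a single wide layer already suffices. Finally, we compute the best margin that graph-cut stacks achieve on each monotone Boolean function. It can be exponentially small, while one higher-order layer always achieves $1/(n+1)$ on $n$ inputs.

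## 1 Introduction

Djolonga and Krause [1] turned submodular minimization into a differentiable layer. For a submodular function $F$ with Lovász extension $f$, the layer maps a vector of scores $x$ to

$$P_F(x)=\arg\min_y\; f(y)+\tfrac12\|y-x\|^2, \tag{1}$$

the negated min-norm point of $F-x$. Their theory covers potentials of every order, while their experiments use graph cuts, which have fast solvers. They also obtain further operators by stacking two layers [1, §5.3].

This suggests a trade. Suppose that a segmentation model calls for a higher-order prior, but we only have a graph-cut solver. We could copy the scores into many channels, add hidden units, apply a long sequence of layers, and average at the end:

$$v\longrightarrow(v,\dots,v,0,\dots,0)\xrightarrow{\;P_{G_1}\;}\cdots\xrightarrow{\;P_{G_L}\;}\text{average pooling}. \tag{2}$$

Can this pipeline reproduce the higher-order layer? Known limitations of graph cuts do not settle the matter. They concern the minimization of one objective, and a stack need not minimize any submodular objective. Its Jacobian need not even be symmetric.

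With unrestricted affine maps between the layers there is nothing to ask, because a single edge then yields a ReLU. Pipeline (2) isolates what the layers themselves contribute. Throughout, their parameters do not depend on the input.

**Related work.** Submodular functions of three variables can be represented by graph cuts with hidden variables [2]. Živný, Cohen and Jeavons [3] showed that this fails for four variables, using the fractional polymorphisms of [4]. Theirs is the closest result to ours, and our linear programming step in §4 follows [4]. The new step is to turn a polymorphism into an invariant that survives composition.

Norm-constrained networks can be universal among Lipschitz maps [5], including vector-valued ones [6]. The stacks studied here obey many more constraints. Our energies are the L-convex functions of Murota [7], and are finite-dimensional nonlinear Dirichlet forms [8]. Such forms are known to decrease under certain contractions of one or two arguments [9, 10]. Theorem 1 identifies all maps, of any number of arguments, that never increase our energies. Its proof adapts the duality between catalytic conversions and additive invariants [11], which Robere and Zuiddam [12] developed for Boolean circuits. In §5.1 we use Razborov's rank measure [13] and the lifting method of Pitassi and Robere [14].

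**Contributions.** We characterize the limits of graph-cut stacks (§3). Our main result is that depth never helps to imitate a submodular layer, whichever finite family of potentials is available (§4). In §5 we separate graph-cut stacks exponentially from a single higher-order layer, and show that even stacks of unrestricted order miss some maps with doubly stochastic Jacobians. Complete proofs are in Appendix A.

## 2 Background on Submodular Layers

Let $V=\{1,\dots,n\}$. All set functions vanish on $\emptyset$, and $\mathcal B(F)$ is the base polytope of $F$. The Lovász extension at $y\in[-B,B]^V$ is

$$f(y)=\int_{-B}^{B}F(\{i:y_i>t\})\,dt-B\,F(V). \tag{3}$$

It is convex, and it is submodular with respect to the coordinatewise maximum $\vee$ and minimum $\wedge$.

**Lemma 1** ([15], [1, Lem. 8]). *The vector $x-P_F(x)$ is the projection of $x$ onto $\mathcal B(F)$, and it is a subgradient of $f$ at $P_F(x)$. The map $P_F$ is continuous and has finitely many affine pieces, each a block-averaging matrix plus a constant. In particular, it is nonexpansive in $\ell_1$ and $\ell_\infty$.*

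Fix a finite family $\mathcal F$ of submodular functions.

**Definition 1.** An *$\mathcal F$-sum* on a finite set $U$ is a nonnegative combination of *terms* of three kinds:

- unary terms $\pm[\![i\in S]\!]$;
- edges $[\![\,|S\cap\{i,j\}|=1\,]\!]$;
- functions $F'(\pi^{-1}(S))$, where $F'\in\mathcal F$ and $\pi$ maps the ground set of $F'$ to $U$.

A function $F$ on $2^V$ is *$\mathcal F$-expressible* if $F(A)=c+\min_{S\cap V=A}G(S)$ for a constant $c$ and an $\mathcal F$-sum $G$ on some $U\supseteq V$.

Graph cuts are the case $\mathcal F=\emptyset$. They include the directed edges $[\![i\in S,\,j\notin S]\!]$. Taking for $\mathcal F$ the finitely many generators of the submodular cone on $k$ elements gives all potentials of order at most $k$.

**Definition 2.** An *$\mathcal F$-stack* with $N$ channels is a map $\mathbb R^n\to\mathbb R^r$ of the form (2). It starts from $N$ copies of the input and any number of zeros, applies layers whose functions $G_l$ are $\mathcal F$-sums, and outputs the means of $r$ disjoint groups of $N$ units. A map $T$ defined on $D\subseteq\mathbb R^n$ is *reachable* if stacks approximate it arbitrarily well on each finite subset of $D$.

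Unary terms provide arbitrary biases. Stacks are nonexpansive in $\ell_\infty$, so reachability is the same as uniform approximation on bounded sets.

We extend a nonconstant monotone Boolean function $p$ to real arguments by

$$p(a)=\max_{u:\,p(u)=1}\ \min_{j:\,u_j=1}a_j .$$

Thus $p(a)>t$ if and only if $p$ accepts the Boolean vector $([\![a_j>t]\!])_j$.

## 3 Stacks of Graph-Cut Layers

We begin with graph cuts. Arrange a batch of inputs $v^1,\dots,v^m$ as the columns of a matrix $X$, and let $T(X)$ have columns $T(v^s)$. A layer couples the entries of each column. The right invariants couple the entries of each *row* $X_i$.

**Definition 3.** An *energy* is a convex submodular function $\varphi:\mathbb R^m\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(x+t\mathbf 1)=\varphi(x)$ for all $x,t$. For any function $\varphi$ on rows we write $\varphi[X]=\sum_i\varphi(X_i)$.

**Theorem 1.** *A map $T:D\to\mathbb R^r$ is reachable by graph-cut stacks if and only if*

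$$\varphi[T(X)]\le\varphi[X] \tag{4}$$

*for every finite batch $X$ from $D$ and every energy $\varphi$.*

*Proof sketch.* Necessity holds because the Hessian of a smooth energy is a graph Laplacian. For sufficiency, Hahn–Banach gives a circuit with feedback, made of two-point isotonic regressions, that nearly converts $X$ into $T(X)$. We unroll the feedback and supply fresh channels in each round. The error from initialization is paid only once, so it vanishes in the average. □

The theorem also shows that our model does not depend on the exact form of (2).

**Corollary 1.** *Graph-cut stacks reach the ReLU, max pooling over disjoint windows, sorting, and every nonnegative matrix with row and column sums at most one. For any $\mathcal F$, inserting these operations between the layers does not enlarge the class of reachable maps.*

## 4 Imitating a Min-Norm Layer

We now return to the question from the introduction.

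**Theorem 2.** *For every finite family $\mathcal F$ and every submodular function $F$, the following are equivalent.*

*(a) $F$ is $\mathcal F$-expressible.*

*(b) $P_F$ is reachable by $\mathcal F$-stacks of depth one.*

*(c) $P_F$ is reachable by $\mathcal F$-stacks.*

*When they hold, one layer with $N$ channels has error $O(N^{-1/2})$ on bounded sets.*

*Proof sketch.* The difficult direction is (c)⇒(a). After a shift, $P_F$ erases every input in $\mathcal B(F)$, while it removes mass at most $F(A)$ from a high-contrast mask $R\mathbf 1_A$. We put inputs of both kinds into one batch. If $F$ is not expressible, Farkas' lemma provides monotone functions $p_S$ that witness this. From them we build a convex invariant containing smoothed products $z_S\,p_S(a)$, where $z$ records the small inputs and $a$ the masks. No $\mathcal F$-layer increases this invariant, but $P_F$ does when $R$ is large. □

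The proof also shows that a finite linear program decides reachability of $P_F$. Combining the theorem with [2] and with the non-expressible function of [3, §3.3] gives the following.

**Corollary 2.** *Graph-cut stacks reach every submodular layer on at most three elements. On four elements, let $F(\emptyset)=F(V)=0$, $F(\{1,2\})=2$, and $F(A)=1$ otherwise. There are finitely many inputs and an $\varepsilon>0$ such that every graph-cut stack, of any depth and width, differs from $P_F$ by at least $\varepsilon$ on one of them.*

## 5 Analysis

### 5.1 How large can the gap be?

One might hope to recover a higher-order layer by rescaling the output of a graph-cut stack. We show that the factor must sometimes be exponential.

Let $p:\{0,1\}^n\to\{0,1\}$ be monotone and nonconstant. The *margin* of a scalar map $T$ on $p$ is $\min_{p(v)=1}T(v)-\max_{p(v)=0}T(v)$. Call a function $\Phi$ on subsets of $\{0,1\}^n$ *admissible* if it is submodular, nonnegative, and zero on $\emptyset$ and on the whole cube. Define

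$$\kappa(p)=\min\Big\{\sum_{i=1}^n\Phi(\{v:v_i=1\})\ :\ \Phi\text{ admissible},\ \Phi(p^{-1}(1))=1\Big\}.$$

**Theorem 3.**

*(a) The supremum of the margins of graph-cut stacks on $p$ equals $\kappa(p)$.*

*(b) For infinitely many $n$ there is an explicit $p$ with $\kappa(p)\le2^{-\Omega(n)}$.*

*(c) For every $p$, a single submodular layer with one channel and one hidden unit has margin $1/(n+1)$.*

The final averaging is not the cause of this gap. The same proof bounds the margin of every individual unit by $N\kappa(p)$, so a constant margin requires exponentially many channels at any depth.

### 5.2 Are stacks of unrestricted order universal?

The Jacobian of a layer is doubly stochastic. It is natural to guess that stacks of arbitrary submodular layers reach every Lipschitz map with such Jacobians. They do not, because higher order is useless for maps that only rearrange bits.

**Theorem 4.** *Let $T:\{0,1\}^n\to\{0,1\}^n$ preserve the number of ones. If stacks of arbitrary submodular layers reach $T$, then so do graph-cut stacks. Consequently, some continuous piecewise linear map on $\mathbb R^5$, all of whose pieces are permutation matrices, is not reachable by stacks of submodular layers.*

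## 6 Conclusion

Stacked graph cuts compute a large class of maps, which we have described exactly. Yet stacking produces no submodular layer beyond those that hidden variables provide in a single minimization. The higher-order generality of [1] is therefore a real gain in expressive power, and can be exponential in terms of margin. We leave open quantitative bounds on depth and width in Theorem 1, and the smallest dimension in which the failure in Theorem 4 occurs.

## A Proofs

We will often use two immediate properties of an energy $\gamma$. For $\theta_j\ge0$ with $\sum_j\theta_j\le1$,

$$\gamma(u\vee w),\ \gamma(u\wedge w)\le\gamma(u)+\gamma(w),\qquad \gamma\Big(t\mathbf 1+\sum_j\theta_ju_j\Big)\le\sum_j\theta_j\gamma(u_j). \tag{5}$$

### Proof of Theorem 1

*Necessity.* Let $Y=P_G(X)$, where $G$ has edge weights $w_{ij}$ and unary coefficients $c_i$. We claim that $\varphi[Y]\le\varphi[X]$ for every convex submodular $\varphi$ that is invariant along $\mathbf 1$. Mollification preserves these properties, so assume that $\varphi$ is smooth. Its Hessian then has zero row sums and nonpositive off-diagonal entries.

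Optimality in (1) gives $X_i-Y_i=c_i\mathbf 1+\sum_jw_{ij}\sigma_{ij}$. Here $\sigma_{ij}=-\sigma_{ji}$, and each coordinate of $\sigma_{ij}$ is a subgradient of $|\cdot|$ at the corresponding coordinate of $Y_i-Y_j$. By convexity and $\nabla\varphi\perp\mathbf 1$,

$$\varphi[X]-\varphi[Y]\ge\sum_{\{i,j\}}w_{ij}\langle\nabla\varphi(Y_i)-\nabla\varphi(Y_j),\sigma_{ij}\rangle .$$

Fix an edge, put $d=Y_i-Y_j$ and $\sigma=\sigma_{ij}$, and let $H$ be the average Hessian between $Y_j$ and $Y_i$. The inner product equals

$$\sigma^THd=\sum_{s<t}(-H_{st})(d_s-d_t)(\sigma_s-\sigma_t)\ge0,$$

which proves the claim.

The units of a stack start with total energy $N\varphi[X]$. By nonnegativity and Jensen's inequality, they end with at least $N\varphi[T(X)]$. So stacks satisfy (4), and so do their limits.

*Sufficiency.* Fix a batch $X$ and let $Y=T(X)$. Consider the following *gates*, each of which consumes and produces vectors in $\mathbb R^m$.

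| Gate | Consumes | Produces | Cost |
|---|---|---|---|
| pool | $x,\ y$ | $x+\frac12(y-x)_+,\ \ y-\frac12(y-x)_+$ | $0$ |
| shift | $x$ | $x+t\mathbf 1$ | $0$ |
| create | nothing | $0$ | $0$ |
| discard | $x$ | nothing | $0$ |
| move | $x$ | any $x'$ | $\lVert x-x'\rVert_\infty$ |

The *effect* of a gate is the sum of the point masses it produces minus those it consumes. For a finitely supported signed measure $\rho$, let $\operatorname{cost}(\rho)$ be the infimal cost of a finite nonnegative combination of gates with effect $\rho$. This functional is finite, nonnegative and sublinear.

Put $\rho^*=\sum_j\delta_{Y_j}-\sum_i\delta_{X_i}$. By Hahn–Banach, some linear functional is dominated by the cost and agrees with it at $\rho^*$. Let $\varphi(x)$ be its value at $\delta_x$. The last four gates show that $\varphi$ is invariant along $\mathbf 1$, nonnegative, zero at $0$, and Lipschitz. The first shows that pooling does not increase $\varphi(x)+\varphi(y)$.

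It follows that $\varphi$ is an energy (compare [8]). Indeed, shifting $y$ above $x$ and pooling gives midpoint convexity. For submodularity, note that mollifications of $\varphi$ also satisfy the pooling inequality. Apply it to $x=u+te_{s'}$ and $y=u+\eta e_s$, with $s\ne s'$ and $t,\eta>0$. Letting $\eta\to0$ gives $\partial_s\varphi(u+te_{s'})\le\partial_s\varphi(u)$ for each mollification. These are therefore submodular, and so is their limit.

By (4), $\operatorname{cost}(\rho^*)=\varphi[Y]-\varphi[X]\le0$. Choose a combination of gates with effect $\rho^*$ and cost below $\varepsilon$. Its coefficients form a nonnegative solution of a linear system with integer data, so we may take them rational. Clearing denominators gives a multiset of gates with effect $N\rho^*$ and cost below $N\varepsilon$. Hence there is a bijection, matching equal vectors, between

- the products of the gates together with $N$ copies of each $X_i$, and
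- the input slots of the gates together with $N$ copies of each $Y_j$.

We build a stack with $L$ layers and $LN$ channels. Initially every slot holds its own zero unit. In each round, every gate acts on the units in its slots. Pool is a directed edge, heavy enough for the finitely many inputs, and shift is a unary term. Create takes a fresh zero unit, discard abandons its unit, and move does nothing. Together these actions form one graph-cut layer. Next, $N$ unused copies of each input coordinate join the resulting units. The bijection assigns each of these units to a slot or to an output group. Units in output groups are never touched again.

Fix an input $v^s$. The error of a unit is the distance between its value and coordinate $s$ of the vector assigned to it. Let $e_l$ be the total error in the slots after round $l$, and $o_l$ the total error sent to the outputs in that round. Pool and shift are nonexpansive in $\ell_1$, and a move adds at most its cost. Therefore

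$$e_l+o_l\le e_{l-1}+N\varepsilon .$$

Summing over the rounds, the averaged output has $\ell_1$ error at most $\varepsilon+e_0/(LN)$. Now let $L\to\infty$ and then $\varepsilon\to0$. □

### Proof of Corollary 1

The ReLU, max pooling and the stated matrices satisfy (4) by (5). Sorting is a composition of maps $(x,y)\mapsto(x\vee y,x\wedge y)$, which satisfy (4) by submodularity.

Reachable maps are closed under composition. To see this, let stacks $T_1,T_2$ have $N_1,N_2$ channels, and run $N_2$ copies of $T_1$ in parallel. On a finite set of inputs, a layer of heavy cliques replaces each output group by its mean. This yields $N_1N_2$ copies of $T_1(v)$, which we feed to $N_1$ copies of $T_2$. Nonexpansiveness lets us pass to limits.

Thus any sequence of layers and inserted operations is reachable. Adding the copying and averaging of (2) around it only multiplies the number of channels. □

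### Proof of Theorem 2

The implication (b)⇒(c) is trivial.

*(a)⇒(b).* We first arrange that $c=0$ and $G(U)=F(V)$. Add hidden elements $\top$ and $\bot$, with heavy directed edges from every old element to $\top$ and from $\bot$ to every old element. The only sets cutting none of these edges are the empty set, the full set, and the old sets with $\top$ added. Unary terms on $\top$ and $\bot$ then give the two normalizations.

With $z$ indexed by $U\setminus V$, we now have $f(x)=\min_zg(x,z)$. The inequality $f(x)\le g(x,z)$ follows from (3). For equality, recall that the smallest minimizers of $G$ subject to $S\cap V=A$ grow with $A$. Use them for the level sets $A\ne V$ of $x$, and use $U$ for $A=V$. These nested sets are the level sets of a vector $(x,z)$ with $\|z\|_\infty\le\|x\|_\infty$.

Take $N$ copies of $G$ that share their hidden elements. By symmetry, the layer outputs $(x,\dots,x,z)$, where $(x,z)$ minimizes $g(x,z)+\frac12\|x-v\|^2+\frac1{2N}\|z\|^2$. Compare this with $y=P_F(v)$ and its optimal hidden vector. Strong convexity of (1) gives

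$$\|x-y\|^2\le|U\setminus V|\,\|y\|_\infty^2/N .$$

For the remaining implication we need a criterion for invariance. If $g$ is the Lovász extension of a term and $\sigma\in\partial g(y)$, we call

$$\gamma(d)=g(y+d)-g(y)-\langle\sigma,d\rangle$$

a *recentred term*. It is an energy on the space of units. Below, functions of $m$ arguments are applied to $m$ vectors row by row.

**Lemma 2.** *Let $Q=\{d\in\mathbb R^m:|d_s|\le\beta_s\text{ for all }s\}$, where $\beta_s\in[0,\infty]$. Let $\psi$ be continuously differentiable and convex on $Q$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose that*

$$\sum_s\langle\delta^s,\partial_s\psi(d^1,\dots,d^m)\rangle\ge0 \tag{6}$$

*for every recentred term $\gamma$, all $d^1,\dots,d^m$ with rows in $Q$, and all $\delta^s\in\partial\gamma(d^s)$. If $T$ is reachable and $\|v^s\|_\infty\le\beta_s$, then*

$$\psi\big[(T(v^s)-T(0))_s\big]\le\psi\big[(v^s)_s\big]. \tag{7}$$

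*Proof.* Run a stack on $v^0=0,v^1,\dots,v^m$. Let $x^s$ and $y^s$ be the input and output of one layer, and put $d^s=y^s-y^0$. By Lemma 1, the rows of $(x^s-x^0)_s$ and $(d^s)_s$ lie in $Q$. Also $x^s-y^s=\sum_e\sigma_e^s$ with $\sigma_e^s\in\partial g_e(y^s)$, where $e$ ranges over the weighted terms. Hence

$$x^s-x^0=d^s+\sum_e(\sigma_e^s-\sigma_e^0).$$

Each summand is a subgradient at $d^s$ of term $e$ recentred at $(y^0,\sigma_e^0)$. Convexity and (6) show that the layer does not increase the total of $\psi$ over the rows. Since $\psi\ge0$ on $Q$, copying, averaging and limits are handled as in Theorem 1. □

*(c)⇒(a).* Subtracting a base from $F$ only shifts the input of $P_F$, and does not affect expressibility. So assume $0\in\mathcal B(F)$, which gives $F\ge0$ and $P_F(0)=0$. Suppose that $F$ is not expressible. We construct a $\psi$ for which $P_F$ violates (7).

**Step 1: a certificate.** Put $\ell=2^n$ and $U=\{0,1\}^\ell$, with coordinates indexed by the sets $A\subseteq V$. Identify $i\in V$ with $\chi_i=([\![i\in A]\!])_A\in U$. The set $U_A=\{u:u_A=1\}$ satisfies $U_A\cap V=A$. Hence no $\mathcal F$-sum $G$ on $U$ satisfies

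$$G(U_A)\le F(A)\ \text{ for all }A,\qquad G(S)\ge F(S\cap V)\ \text{ for all }S .$$

The $\mathcal F$-sums on $U$ form a finitely generated cone. Farkas' lemma gives weights $\mu_A,\nu_S\ge0$ such that

$$\sum_S\nu_SG(S)\le\sum_A\mu_AG(U_A)\quad\text{for every }\mathcal F\text{-sum }G\text{ on }U, \tag{8}$$

$$\Delta:=\sum_S\nu_SF(S\cap V)-\sum_A\mu_AF(A)>0 .$$

From now on, $S$ ranges over the nonempty sets with $\nu_S>0$.

Applying (8) to directed edges from $u$ to $u'\ge u$ shows that each $S$ is upward closed. Applying it to unary terms gives $\sum_S\nu_S[\![u\in S]\!]=\sum_A\mu_Au_A$. Thus $0\notin S$, and we can scale so that $\sum\nu_S=\sum\mu_A=1$. Let $p_S$ be the indicator function of $S$, extended to $\mathbb R^\ell$ as in §2.

Let $g$ be the Lovász extension of a term, and let $a=(a^A)_A$ be vectors on its units. For each $t$, push the term forward to $U$ along the map $i\mapsto([\![a_i^A>t]\!])_A$ and apply (8). Integrating with (3) gives

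$$\sum_S\nu_Sg(p_S(a))\le\sum_A\mu_Ag(a^A).$$

For unary terms this says $\sum_S\nu_Sp_S(a)=\sum_A\mu_Aa^A$. Since $p_S((y+a^A)_A)=y+p_S(a)$, the displayed inequality also holds for recentred terms.

**Step 2: the invariant.** Let $\xi$ have a fixed smooth density supported in $[-1,1]^\ell$. For $\tau>0$ define

$$q_S(a)=\mathbb E\,[\,p_S(a+\tau\xi)-p_S(\tau\xi)\,].$$

Then $q_S$ is smooth, $q_S(0)=0$ and $|q_S-p_S|\le2\tau$. Its gradient is a probability vector, its second derivatives are $O(1/\tau)$, and $\sum_S\nu_S\partial_Aq_S=\mu_A$. By Jensen's inequality and invariance along $\mathbf 1$, every recentred term satisfies

$$\sum_S\nu_S\gamma(q_S(a))\le\sum_A\mu_A\gamma(a^A). \tag{9}$$

Let $\beta=\max_{b\in\mathcal B(F)}\|b\|_\infty$. We use row coordinates $(a,z)=((a_A)_A,(z_S)_S)$, and take $Q=\{\|z\|_\infty\le\beta\}$. Choose $\varepsilon=O(1/\tau)$ that bounds all entries of $\sum_S\nu_Sz_S\nabla^2q_S(a)$ in absolute value on $Q$. Let $k\ge2$ bound the number of arguments of a term, and put $K=2k\ell^2$. Define

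$$\psi(a,z)=\frac12\sum_A\mu_Aa_A^2-\sum_S\nu_Sz_Sq_S(a)+\frac\varepsilon2\Big(K\|a\|^2-\big(\textstyle\sum_Aa_A\big)^2\Big)+\frac K2\|z\|^2 .$$

Its partial derivatives are $\partial_S\psi=Kz_S-\nu_Sq_S(a)$ and $\partial_A\psi=c_Aa_A-h_A$, where

$$c_A=\mu_A+\varepsilon K,\qquad h_A(a,z)=\sum_S\nu_Sz_S\,\partial_Aq_S(a)+\varepsilon\sum_{A'}a_{A'} .$$

On $Q$ we have

$$0\le\partial_{A'}h_A\le2\varepsilon,\qquad\partial_Sh_A\ge0,\qquad\sum_S\partial_Sh_A=\mu_A. \tag{10}$$

So the Hessian of $\psi$ has nonpositive off-diagonal entries. Its row sums are at least $\varepsilon(K-2\ell)$ in the rows $A$, and equal $K-\nu_S$ in the rows $S$. It is diagonally dominant, and $\psi$ is convex on $Q$. Also $\psi(0)=0$ and $\nabla\psi(0)=0$.

**Step 3: verifying (6).** Fix a recentred term $\gamma$, which depends only on a set $I$ of at most $k$ units. Take vectors $a^A,z^S$ with rows in $Q$, and put $\alpha=\sum_A\gamma(a^A)$ and $\zeta=\sum_S\gamma(z^S)$. For $j\in I$ define

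$$u^j=0\wedge\bigwedge_A(a^A-a_j^A\mathbf 1),\qquad w^j=\bigwedge_S(z^S-z_j^S\mathbf 1).$$

By (5), $\gamma(u^j)\le\alpha$ and $\gamma(w^j)\le\zeta$.

Write $h_A$ also for the vector of its values on the rows. Integrating (10) from row $j$ to row $i$ gives $(h_A)_i\ge(h_A)_j+2\varepsilon\ell\,u_i^j+\mu_Aw_i^j$, with equality when $i=j$. Thus, on the units in $I$,

$$h_A=\bigvee_{j\in I}\big((h_A)_j\mathbf 1+2\varepsilon\ell\,u^j+\mu_Aw^j\big).$$

Since $c_A\ge2\varepsilon\ell+\mu_A$, (5) gives $c_A\gamma(h_A/c_A)\le k(2\varepsilon\ell\alpha+\mu_A\zeta)$. The subgradient inequality now yields

$$\langle\delta^A,\partial_A\psi\rangle=c_A\langle\delta^A,a^A-h_A/c_A\rangle\ge c_A\gamma(a^A)-k(2\varepsilon\ell\alpha+\mu_A\zeta),$$

$$\langle\delta^S,\partial_S\psi\rangle=(K-\nu_S)\langle\delta^S,z^S\rangle+\nu_S\langle\delta^S,z^S-q_S(a)\rangle\ge K\gamma(z^S)-\nu_S\gamma(q_S(a)).$$

Summing and using (9), the left side of (6) is at least

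$$\varepsilon(K-2k\ell^2)\alpha+(K-k)\zeta\ge0 .$$

**Step 4: the violation.** Take the inputs $v^A=R\mathbf 1_A$ and $v^S=b^S$, where $b^S\in\mathcal B(F)$ satisfies $b^S(S\cap V)=F(S\cap V)$. Set $\tau=\sqrt R$. By Lemma 1, $P_F(b^S)=0$, and $P_F(R\mathbf 1_A)=R\mathbf 1_A-s^A$ for some $s^A\in\mathcal B(F)$.

We compute the right side of (7) minus its left side, for $T=P_F$ and $R\to\infty$. The first term of $\psi$ contributes

$$\sum_A\mu_A\big(R\,s^A(A)-\tfrac12\|s^A\|^2\big)\le R\sum_A\mu_AF(A).$$

Since $p_S(R\chi_i)=R[\![i\in S]\!]$, the second contributes

$$-\sum_S\nu_S\sum_{i\in V}b_i^Sq_S(R\chi_i)=-R\sum_S\nu_SF(S\cap V)+O(\tau).$$

The third contributes $O(\varepsilon R)$, because the $s^A$ are bounded. The fourth contributes $O(1)$. The total is at most $-R\Delta+O(\sqrt R)$, which is negative for large $R$. By Lemma 2, $P_F$ is not reachable. □

### Proof of Theorem 3

*(a)* Take the whole cube as the batch. The Lovász extension $\varphi$ of an admissible $\Phi$ is an energy, and $\varphi[X]=\sum_i\Phi(\{v:v_i=1\})$. If $T$ has margin $\theta>0$, then $p^{-1}(1)$ is its level set over an interval of length $\theta$. So $\varphi[T(X)]\ge\theta\,\Phi(p^{-1}(1))$ by (3), and (4) gives $\theta\le\kappa(p)$.

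For the converse, note that $\kappa=\kappa(p)\le1$. This follows by taking for $\Phi$ the cut function of one cube edge on which $p$ changes. Given any energy $\varphi$ and any Boolean batch, the function

$$\Phi(S)=\varphi\big(([\![v^s\in S]\!])_s\big) \tag{11}$$

is admissible. Hence $\varphi[\kappa p(X)]\le\kappa\,\Phi(p^{-1}(1))\le\varphi[X]$. By Theorem 1, $\kappa p$ is reachable on the cube.

*(b)* We give a short version of the rank argument of [13, 14]. There are constants $d$ and $\eta>0$ with the following property. For infinitely many odd $t$, there is an explicit connected graph on $t$ vertices, of degree at most $d$, in which every set $W$ of $(t-1)/2$ vertices has edge boundary $|\partial W|\ge\eta t$. The Margulis expanders are an example [16]. Let $E$ be the edge set, and fix an integer $\rho$ with $\rho^\eta\ge2^{d+2}$.

For $x,y\in\{1,\dots,\rho\}^E$, let $\sigma_e=1$ if $x_e=y_e$ and $\sigma_e=-1$ otherwise. Summing over vertex sets $W$, define

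$$M(x,y)=\sum_{|W|<t/2}(-1)^{|W|}\prod_{e\notin\partial W}\sigma_e .$$

Up to sign, each summand is a tensor product, with factor $\mathbf 1\mathbf 1^T$ for $e\in\partial W$ and $2\,\mathrm{Id}-\mathbf 1\mathbf 1^T$ otherwise. On $(\mathbf 1^\perp)^{\otimes E}$ only $W=\emptyset$ survives, and it acts as $2^{|E|}\mathrm{Id}$. So $\operatorname{rank}M\ge(\rho-1)^{|E|}$.

For a vertex $w$, put $\pi_w=\prod_{e\ni w}\sigma_e$. Each choice of $w$, and of values of $x$ and $y$ on its edges with $\pi_w=1$, defines a rectangle $I_j\times J_j$ of entries of $M$. Let $n$ be the number of these choices, so that $t\le n\le t\rho^{2d}$. The rectangles cover $M$, because $\prod_w\pi_w=1$ and $t$ is odd.

On a rectangle belonging to $w$, the summands for $W\not\ni w$ and $W\cup\{w\}$ cancel whenever both occur. Only sets of size $(t-1)/2$ remain. The rectangle therefore has rank at most $2^t\rho^{|E|-\eta t}$.

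Define $a^x,b^y\in\{0,1\}^n$ by $a_j^x=[\![x\in I_j]\!]$ and $b_j^y=[\![y\notin J_j]\!]$. Let $p(v)=1$ if and only if $v\ge a^x$ for some $x$. The covering property gives $p(b^y)=0$ for all $y$. Put

$$\Phi(S)=\operatorname{rank}M\big[\{x:a^x\in S\},\{y:b^y\notin S\}\big].$$

This equals the rank of those columns of $[\,\mathrm{Id}\mid M\,]$ whose points $a^x$ or $b^y$ lie outside $S$, minus $|\{x:a^x\notin S\}|$. So $\Phi$ is submodular, and hence admissible. We have $\Phi(p^{-1}(1))=\operatorname{rank}M$, while $\Phi(\{v:v_j=1\})$ is the rank of rectangle $j$. Using $|E|\le dt$,

$$\kappa(p)\le n\,2^t\rho^{-\eta t}\Big(\frac\rho{\rho-1}\Big)^{|E|}\le n\,2^{-t}=2^{-\Omega(n)} .$$

*(c)* Add a hidden element $0$, put $\lambda=1/(2n+2)$, and define

$$F(A)=\lambda\Big(|A\cap V|\,|V\setminus A|+\big|[\![0\in A]\!]-p(\mathbf 1_{A\cap V})\big|\Big).$$

In two elements of $V$, the first summand has second difference $-2$, and the other has second difference at most $2$. Second differences involving $0$ are nonpositive because $p$ is monotone. So $F$ is submodular, with Lovász extension $\lambda\sum_{1\le i<j\le n}|y_i-y_j|+\lambda|y_0-p(y_V)|$.

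Give the hidden unit the bias $\frac12$, and let $y$ be the output on $v\in\{0,1\}^n$. The marginal gains of elements of $V$ are at most $\lambda n$ in absolute value. By Lemma 1, $\|y_V-v\|_\infty\le\lambda n$, and so $|p(y_V)-p(v)|\le\frac12-\lambda$. The value $y_0$ minimizes $\lambda|y_0-p(y_V)|+\frac12(y_0-\frac12)^2$. It therefore equals $\frac12+\lambda$ if $p(v)=1$, and $\frac12-\lambda$ otherwise. The margin is $2\lambda=1/(n+1)$. □

### Proof of Theorem 4

By Theorem 1 and (11), it suffices to prove (4) when the batch is the whole cube and $\varphi$ is the Lovász extension of an admissible $\Phi$.

For $\lambda>0$, consider the Moreau envelope $\varphi_\lambda(d)=\min_u\lambda\varphi(u)+\frac12\|u-d\|^2$. It is convex, nonnegative and zero at $0$, with gradient $d-P_{\lambda\Phi}(d)$. A continuous piecewise affine function on $\mathbb R^m$ is a finite max-min of its pieces [17]. By Lemma 1, each coordinate $h_s$ of $P_{\lambda\Phi}$ is thus a finite max-min of averages plus constants. By (5), there is a constant $C$ such that

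$$\sum_s\gamma\big(h_s(d^1,\dots,d^m)\big)\le C\sum_s\gamma(d^s)$$

for every energy $\gamma$, on any number of units.

Put $\psi=\varphi_\lambda+\frac C2\|\cdot\|^2$. For $\delta^s\in\partial\gamma(d^s)$,

$$\sum_s\langle\delta^s,(1+C)d^s-h_s\rangle\ge(1+C)\sum_s\gamma(d^s)-\sum_s\gamma(h_s)\ge0 .$$

So (6) holds for every energy. Lemma 2 then applies to arbitrary submodular layers, each viewed as one term. Since $T(0)=0$ and $\|T(v)\|^2=\|v\|^2$, the quadratic parts of (7) cancel, which leaves $\varphi_\lambda[T(X)]\le\varphi_\lambda[X]$. Dividing by $\lambda$ and letting $\lambda\to0$ gives (4).

For the second claim we use [3, Prop. 3.7 and Thm. 3.8]. They provide a map $T:\{0,1\}^5\to\{0,1\}^5$ that preserves the number of ones and does not increase Hamming distances. Moreover, some submodular function of four variables has a strictly larger sum over the rows of $T(X)$ than over those of $X$, for some Boolean $5\times4$ matrix $X$.

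As $T$ preserves column sums, we may normalize this function and subtract a base from it. Its Lovász extension is then an energy that violates (4). By the first claim, no submodular stacks reach $T$.

The two properties of $T$ imply that it is monotone, so its coordinates extend to $\mathbb R^5$ as in §2. The extension is continuous and preserves the number of coordinates above every threshold. It therefore acts as a fixed permutation on each order cone. □
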